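# The Worst-Case Price of Delay and of Sparse Transmission for Logistic Regression on Parameter Server

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter Server training relies on sparsity twice: concurrent samples rarely share a feature, and a worker touches only the keys of its own sample. We give nearly tight bounds for both situations, for online logistic regression on worst-case sequences of $T$ samples in dimension $d$. Samples have norm at most 1, comparators have norm at most $R$, and $\varepsilon>0$ is arbitrary.

First, let the delay be $\tau$, and let each feature occur at most $\omega$ times among any $\tau$ consecutive samples. Allow $s\ge\mathrm{polylog}(\tau)$ nonzeros per sample, with $d\ge 3s\tau/\omega$ and $T\ge\max\{\tau,\omega R^2\}$. The minimax regret is then of order $D\ln(1+R\sqrt{\omega T}/D)$, with $D$ between $\Omega(\tau^{1-\varepsilon}d)$ and $\tau d(1+\ln\tau)$. Over long horizons, data with no conflicts therefore pay almost as much for delay as dense data.

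Second, suppose there is no delay, but the learner reads and writes only the keys of the current sample. For $s\ge\mathrm{polylog}(d)$ and $T\ge\max\{d,R^2\}$, the same formula holds with $\omega=1$ and $D$ between $\Omega(d^{2-\varepsilon})$ and $d^2(1+\ln d)$, allowing unlimited storage per key. Plain SGD is optimal among these learners up to $T\approx d^{2-\varepsilon}$.

Both lower bounds come from a smooth real linear code of length $k^{1+O(\varepsilon)}$ that decodes each of $k$ symbols with polylogarithmically many queries.

## 1. Introduction

Cheng, Li and Zhang [1] study two tricks that keep Parameter Server messages sparse: asynchronous FTRL-Proximal, and applying the $L2$ term at the server. They analyse both through asynchronous composite mirror descent (asynch-COMID), and their experiments show little loss from either. They end by asking which properties of the dataset and the loss determine the gap between training algorithms.

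Their comparisons are between first-order methods. In this paper we compare with the best possible learner, using their loss, the logistic loss, and their criterion, regret on an arbitrary sequence. We ask whether the absence of conflicts makes delay harmless, and whether anything is lost by transmitting only the keys of a sample.

### 1.1 Delayed SGD and sparse data

A delay of $\tau$ multiplies the $R\sqrt T$ regret of SGD by $\sqrt\tau$ [2]. It multiplies the $O(d\ln T)$ regret of Bayesian logistic regression [4] by $\tau$, through the splitting argument of [3]. Recent algorithms for exp-concave losses adapt between these regimes [5]. The lower bounds of [2, 3] repeat one sample $\tau$ times, so all concurrent samples collide.

Since Hogwild! [6], sparsity has been the standard way to avoid such examples. For first-order methods, the cost of delay can be bounded in terms of the overlap between concurrent samples [7–10]. Without overlap, a per-coordinate method behaves exactly as in a sequential run [11].

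These results do not say whether logarithmic regret survives delay when there is no overlap. To our knowledge, the answer was known only to lie between $d\ln T$ and $\tau d\ln T$.

### 1.2 Encoding conflicts away

We show that a repeated feature can be disguised. Replicating each feature $h$ times gives $h$ copies with disjoint supports, but it multiplies the dimension by $h$. We obtain $h$ disjoint copies of polylogarithmic sparsity while multiplying the dimension by only $O(h^\varepsilon)$.

This object is a smooth code [12] over the reals. Reed–Muller codes have similar parameters over finite fields, but a linear predictor computes in $\mathbb R$. The closest earlier construction is the family of matching vector codes [13, 14], especially the version in [14] based on Behrend's spheres [15]. These codes decode along lines of $\mathbb Z_q^m$. A matching vector family has only $O(q^{m/2+8.47})$ members [16], so for polylogarithmic $q$ their length is essentially at least quadratic.

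We split the direction of each line into its digits and decode on the subgroup generated by the digit vectors. This makes the length nearly linear.

### 1.3 Application 1: the price of delay

Put
$$Q=\min\{T,\;R\sqrt{\omega T}\},\qquad \Phi(D)=D\ln(1+Q/D). \tag{1}$$
Under the conditions in the abstract, the minimax regret lies between $\Phi(\tau^{1-\varepsilon}d)$ and $\Phi(\tau d(1+\ln\tau))$, up to constants. Thus *conflicts multiply the horizon, while delay multiplies the dimension*. Removing conflicts removes the first cost and leaves almost all of the second.

### 1.4 Application 2: the price of sparse transmission

Call a learner *key-local* if it reads and writes only the server entries of the current sample's features. Examples are SGD with lazy $L2$ updates, per-coordinate FTRL-Proximal [18], and diagonal Bayesian methods [19].

On polylogarithmically sparse data, key-locality costs as much as nearly squaring the dimension. There are streams of $\Omega(d^{2-\varepsilon})$ samples, labelled exactly by a linear function, on which every key-local learner is no better than a coin. Gaussian elimination makes at most $d$ mistakes on the same streams.

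### 1.5 Summary

1. We construct the code (Lemma 1, Theorem 2). It turns any sparse stream into a conflict-free one while preserving all linear scores (Theorem 3).
2. We determine the minimax regret under delay and conflicts up to a factor $O(\tau^\varepsilon(1+\ln\tau))$, under the conditions stated above (Theorem 7).
3. We do the same for key-local learners, with $d$ in place of $\tau$ (Theorem 8). We also treat shared memory and FTRL-Proximal (Theorem 9, Corollary 10).

The upper bounds in items 2 and 3 use known algorithms. The code and the lower bounds are the new part. All lower bounds use a worst-case order fixed in advance, and we make no claim about i.i.d. samples.

Section 2 contains the proofs, and Section 3 gives a numerical example.

## 2. Proof and analysis

### 2.1 Notations, setting and assumptions

A *stream* is a sequence $(x_t,y_t)_{t\le T}$ with $y_t\in\{\pm1\}$ and $x_t\in\mathbb R^d$. Each $x_t$ has Euclidean norm at most 1 and at most $s$ nonzero entries. A learner sees $x_t$ and outputs a score $z_t\in\mathbb R$. It may be randomized, and $z_t$ need not be linear in $x_t$. With $\ell(z)=\ln(1+\exp(-z))$, its regret is
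$$\sum_{t=1}^T\ell(y_tz_t)-\min_{\|w\|\le R}\sum_{t=1}^T\ell(y_t\langle w,x_t\rangle).$$

**Delay model.** At step $t$ the learner knows $x_t$ and all samples up to step $t-\tau$, so $\tau=1$ is sequential learning. Among any $\tau$ consecutive samples, each feature is nonzero in at most $\omega$, where $1\le\omega\le\tau$. The stream is *conflict-free* if $\omega=1$. We write $V_{\rm delay}$ for the minimax expected regret over these streams.

**Key-local model.** There is no delay and no condition on conflicts. Each feature, or *key*, has a register of unlimited size. At step $t$ the learner sees $t$, $x_t$, its random seed, and the registers of the keys in the support of $x_t$. It predicts, sees $y_t$, and rewrites those registers. We write $V_{\rm key}$ for the minimax expected regret, and set $\omega=1$ in (1) for this model.

The function $\Phi$ is increasing and at most $Q$. It also satisfies $\Phi(D)\ge\min\{D,Q\}\ln2$ and $\Phi(cD)\ge c\Phi(D)$ for $0<c\le1$.

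Throughout, fix $\varepsilon\in(0,1/2)$ and put
$$r=\lceil 2/\varepsilon\rceil,\qquad \lambda(h)=(\log_2 2h)^{2r(r+2)}.$$
Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\varepsilon$. Entropies are in nats.

### 2.2 Disjoint copies of a feature

An $(h,\sigma,k)$-*design* consists of $n=h\sigma$ keys, $k$ colourings $c_v\in\{\pm1\}^n$, and $k$ partitions $\mathcal P_v$ of the keys into $h$ cells of size $\sigma$. We require that on each cell of $\mathcal P_v$, the colouring $c_v$ is constant and every other colouring sums to zero.

A design defines the code $b\mapsto\sum_vb_vc_v$. The symbol $b_v$ is, up to a known sign, the average of the codeword over any cell of $\mathcal P_v$.

**Lemma 1.** *Let $h\ge8$ be a power of two with $(2\log_2h)^{r+2}\le h$. There is an $(h,\sigma,k)$-design with*
$$\sigma\le(2\log_2h)^{r(r+2)},\qquad \frac kn\ge h^{-2/(r+2)}(2\log_2h)^{-(6r+3)}.$$

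*Proof.* Let $B\ge4$ be the power of two in $[\log_2h,\,2\log_2h)$, and put $q=B^{r+2}\le h$. Let $m$ be the largest integer with $h_0:=q^{m+1-r}\le h$. Then $h/h_0$ is a power of two smaller than $q$, and
$$r\le m\le r+\frac{\log_2h}{\log_2q}\le\Big(\frac12+\frac16\Big)\log_2h\le B.$$

*Colourings.* The squared norm takes at most $mB^{2r}\le B^{2r+1}$ values on $\{0,\dots,B^r-1\}^m$. So this box contains a set $\mathcal S$ of
$$k\ge B^{rm-2r-1}$$
vectors of equal norm. Take $G=\mathbb Z_q^m\times\mathbb Z_q$ as the set of keys. For $v\in\mathcal S$ define the homomorphism
$$\varphi_v(a,a_0)=\langle v,a\rangle+a_0\in\mathbb Z_q.$$
Let $c_v=1$ where $\varphi_v\in\{0,\dots,q/2-1\}$, and $c_v=-1$ elsewhere.

*Partitions.* Expand $v$ in base $B$ as $v=\sum_{l=0}^{r-1}B^lv^{(l)}$, with $v^{(l)}\in\{0,\dots,B-1\}^m$. Let $H_v$ be the subgroup of $G$ generated by
$$\zeta_l=\big(v^{(l)},\,-\langle v,v^{(l)}\rangle\big),\qquad 0\le l<r.$$
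Since $\varphi_v(\zeta_l)=0$, the colouring $c_v$ is constant on each coset of $H_v$.

Now let $v'\in\mathcal S\setminus\{v\}$. Equality of norms gives
$$\langle v'-v,v\rangle=-\tfrac12\|v'-v\|^2\ne0.$$
Hence $\langle v'-v,v^{(l)}\rangle$ is a nonzero integer for some $l$. Its absolute value is less than $mB^{r+1}\le q$, and its residue modulo $q$ is $\varphi_{v'}(\zeta_l)$.

It follows that $\varphi_{v'}(H_v)$ is a nontrivial subgroup of $\mathbb Z_q$. As $q$ is a power of two, this subgroup contains $q/2$. Translation by some element of $H_v$ therefore reverses the sign of $c_{v'}$, so $c_{v'}$ sums to zero on every coset of $H_v$.

The order of $H_v$ divides $q^r$. Each colour class of $c_v$ has $q^{m+1}/2$ elements, which is a multiple of $q^r$. We can thus merge cosets of equal colour into $h_0$ cells of size exactly $\sigma=q^r$. Taking $h/h_0$ disjoint copies of $G$, with the same colourings and cells on each, gives $h$ cells.

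*Size.* We have $n<q^{m+2}$ and $h_0^{2/(r+2)}=B^{2(m+1-r)}$. Therefore
$$n/k\le B^{2m+4r+5}=h_0^{2/(r+2)}B^{6r+3}.\qquad\blacksquare$$

**Theorem 2.** *There is $\kappa\in(0,1]$, depending only on $\varepsilon$, with the following property. Let $h\ge1$ be a power of two and let $d\ge h\lambda(h)$. Then $\mathbb R^d$ contains vectors $u_i$ and unit vectors $f_{i,j}$, for $1\le i\le K$ and $1\le j\le h$, such that $K\ge\kappa h^{-\varepsilon}d$ and:*

*(a) $\langle u_{i'},f_{i,j}\rangle=\delta_{ii'}$ and $\langle u_{i'},u_i\rangle=h\delta_{ii'}$.*

*(b) Each $f_{i,j}$ has at most $\lambda(h)$ nonzero entries. For each $i$, the vectors $f_{i,1},\dots,f_{i,h}$ have disjoint supports.*

*(c) There are $N=\lfloor d/n\rfloor$ disjoint blocks of $n$ keys, with $h\le n\le h\lambda(h)$ and $N\mid K$. The vectors $u_i$ and $f_{i,j}$ are supported in block $i\bmod N$, and the nonzero entries of $u_i$ are $\pm\sqrt{h/n}$.*

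*Proof.* Since $2/(r+2)<\varepsilon$, Lemma 1 gives $\sigma\le\lambda(h)$ and $k/n\ge h^{-\varepsilon}$ for all large $h$. For the finitely many other values of $h$, use the trivial design with $\sigma=k=1$. So $k/n\ge2\kappa h^{-\varepsilon}$ holds for all $h$, for a suitable $\kappa$.

Place the design on each of $N\ge d/(2n)$ blocks. Number the $K=Nk$ pairs (block, $v$) so that the blocks appear cyclically. For pair $i$, let $f_{i,j}$ be $c_v/\sqrt\sigma$ restricted to the $j$-th cell of $\mathcal P_v$ in that block, and let $u_i=\sum_jf_{i,j}$. The design property gives the first identity in (a), and summing over $j$ gives the second. Parts (b) and (c) hold by construction. $\blacksquare$

We call $f_{i,1},\dots,f_{i,h}$ the *copies* of feature $i$. The nonzero entries of a copy are all equal, and the loss is unchanged under $(x,y)\mapsto(-x,-y)$. So the streams in Lemma 6 and Theorem 9 can be given binary features, up to a common scale.

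The next result does not depend on the loss. Its greedy step is the passage from smooth codes to batch codes in [17].

**Theorem 3.** *Let $M=s\tau$. There are $h=O(M\lambda(M))$, $d'=O(M^{2\varepsilon}(d+M))$, and a linear map $E:\mathbb R^d\to\mathbb R^{d'}$ with $\|Ew\|=\sqrt h\,\|w\|$, such that the following holds. Any sequence of $s$-sparse vectors $x_t$ can be converted online into $O(s\lambda(M))$-sparse vectors $x_t'$ satisfying*
$$\|x_t'\|=\|x_t\|,\qquad\langle Ew,x_t'\rangle=\langle w,x_t\rangle\quad\text{for all }w,$$
*and any $\tau$ consecutive vectors $x'_t$ have disjoint supports.*

*Proof.* Let $h$ be the least power of two with $h\ge M\lambda(h)$. Apply Theorem 2 in dimension $d'=\lceil\max\{h\lambda(h),\,h^\varepsilon d/\kappa\}\rceil$, so that $K\ge d$. Put $Ew=\sum_{i\le d}w_iu_i$.

For each nonzero entry $x_{t,i}$, choose a copy $f_{i,j(t,i)}$ that avoids all copies already chosen for this sample and the previous $\tau-1$ samples. Those copies occupy fewer than $M\lambda(h)\le h$ keys. Each key meets at most one copy of $i$, so a choice exists. Set $x_t'=\sum_ix_{t,i}f_{i,j(t,i)}$. Disjointness gives the norm, and Theorem 2(a) gives the scores. $\blacksquare$

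Hence any learner for conflict-free streams, run with dimension $d'$ and radius $R\sqrt h$, also handles $s$-sparse streams with arbitrary conflicts, with the same regret guarantee.

### 2.3 Upper bounds

We use the following result of Kakade and Ng [4]. On any $T$ samples of norm at most 1, sequential Bayesian logistic regression with prior $\mathcal N(0,\nu^2I)$ has regret against $w$ at most
$$\frac{\|w\|^2}{2\nu^2}+\frac d2\ln\Big(1+\frac{\nu^2T}{4d}\Big). \tag{2}$$
The next lemma combines it with standard arguments from [3, 8].

**Lemma 4.** *Suppose $\omega R^2\le T$. Delayed SGD has regret at most $\sqrt2\,Q$, and*
$$V_{\rm delay}\le3\Phi\big(\tau d(1+\ln\tau)\big),\qquad V_{\rm key}\le3\Phi\big(d^2(1+\ln d)\big).$$

*Proof.* Delayed SGD plays $w_t=-\eta\sum_{t'\le t-\tau}g_{t'}$, where $g_t$ is the gradient of the $t$-th loss at $w_t$. This is asynch-COMID with the Euclidean mirror map and no regularizer. Comparing $w_t$ with $-\eta\sum_{t'<t}g_{t'}$ bounds its regret by
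$$\frac{R^2}{2\eta}+\frac\eta2\sum_t\|g_t\|^2+\eta\sum_{0<t-t'<\tau}\langle g_{t'},g_t\rangle.$$
In the last sum, each nonzero gradient entry is paired with at most $2(\omega-1)$ other nonzero entries. By $ab\le(a^2+b^2)/2$, that sum is at most $(\omega-1)T$. The best $\eta$ gives regret at most $R\sqrt{(2\omega-1)T}\le\sqrt2\,Q$. For $\tau=\omega=1$ this learner is key-local.

Alternatively, split the stream into $M$ subsequences and apply (2) to each, with $\nu^2=R^2/d$.

- In the delay model, split by $t\bmod\tau$, so $M=\tau$.
- In the key-local model, split by the first nonzero key, whose register stores that subsequence, so $M=d$. Predict 0 when $x_t=0$.

By concavity and $R^2T\le Q^2$, the total regret is at most
$$\frac{Md}2\Big[1+\ln\Big(1+\frac{Q^2}{4Md^2}\Big)\Big]\le\frac{D'}2+\Phi(Md),\qquad D'=Md(1+\ln M).$$
If $Q\ge D'$, this is at most $2\Phi(D')$. If $Q<D'$, SGD gives $\sqrt2\,Q\le3\Phi(D')$. $\blacksquare$

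### 2.4 The price of delay

We first bound a one-dimensional Shtarkov sum [20]. For $\xi\in\{\pm1\}^L$, let $P_z(\xi)=\prod_{l\le L}\exp(-\ell(\xi_lz))$. This is the law of $L$ independent labels with score $z$.

**Lemma 5.** *For $0<\gamma\le1$,*
$$Z:=\sum_\xi\max_{|z|\le\gamma}P_z(\xi)\ge1+\gamma\sqrt L/4.$$

*Proof.* The function $z\mapsto P_z(\xi)$ is log-concave, so its maximum on $[-\gamma,\gamma]$ equals $P_{-\gamma}(\xi)+\int_{-\gamma}^\gamma(\partial_zP_z(\xi))_+\,dz$. Put $p=1/(1+\exp(-z))$ and $X=\#\{l:\xi_l=1\}-Lp$. Then $\partial_zP_z=XP_z$, and summing over $\xi$ gives
$$Z=1+\tfrac12\int_{-\gamma}^\gamma\mathbb E_z|X|\,dz.$$
For $|z|\le1$ we have $p(1-p)\ge3/16$. With $\beta=\mathbb E_zX^2=Lp(1-p)$,
$$\mathbb E_zX^4=3\beta^2+\beta\big(1-6p(1-p)\big)\le3\beta^2.$$
Hölder's inequality gives $\mathbb E_z|X|\ge\beta^{3/2}/(\mathbb E_zX^4)^{1/2}\ge\sqrt L/4$. $\blacksquare$

A *phase* for feature $i$ presents each of its $h$ copies $\omega$ times, all with one common label.

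**Lemma 6.** *Take the vectors of Theorem 2 and suppose $h\omega\le T$. There is a stream with fixed vectors $x_t$ and random labels that consists of phases visiting the $N$ blocks cyclically, followed by zero vectors. Suppose that a learner's predictions in each phase use only labels from earlier phases. Then its expected regret is at least $\Phi(h\omega K)/16$.*

*Proof.* Put
$$K'=\min\Big\{K,\Big\lfloor\frac T{h\omega}\Big\rfloor\Big\},\quad D=h\omega K',\quad L=\Big\lfloor\frac TD\Big\rfloor,\quad\gamma=\min\Big\{1,\frac R{\sqrt{hK'}}\Big\}.$$
Draw $\xi^1,\dots,\xi^{K'}\in\{\pm1\}^L$ independently from the distribution
$$\pi(\xi)=Z^{-1}\max_{|z|\le\gamma}P_z(\xi).$$
Make $L$ passes. Pass $l$ has one phase for each $i=1,\dots,K'$, with label $\xi^i_l$. If $L\ge2$ then $K'=K$ is a multiple of $N$, so the blocks are always visited cyclically.

Fill the remaining steps with $x_t=0$ and independent fair labels. These steps contribute nonnegative expected regret.

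The logistic loss is the negative logarithm of the probability that the score assigns to the label. So each prediction in a phase has expected loss at least the entropy of that phase's label given the earlier phases. By the chain rule, the learner's expected loss on the phases is at least $h\omega K'H(\pi)=D\,H(\pi)$.

Let $z^i\in[-\gamma,\gamma]$ maximize $P_z(\xi^i)$, and put $w=\sum_iz^iu_i$. By Theorem 2(a), $\|w\|^2\le hK'\gamma^2\le R^2$, and $w$ gives score $z^i$ to every copy of $i$. Its loss on the phases is
$$h\omega\sum_i\big(-\ln\pi(\xi^i)-\ln Z\big),$$
which has expectation $D(H(\pi)-\ln Z)$. By Lemma 5, the expected regret is at least $D\ln(1+\gamma\sqrt L/4)$.

This quantity is at least $\Phi(D)/8$:

- If $\gamma<1$, then $L\ge T/(2D)$ gives $\gamma\sqrt L\ge Q/(\sqrt2D)$, and concavity of the logarithm applies.
- If $\gamma=1$, then $\ln(1+\sqrt L/4)\ge\frac14\ln(1+\sqrt L)\ge\frac18\ln(2+L)\ge\frac18\ln(1+Q/D)$.

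If $K'=K$ we are done. Otherwise $D\ge T/2\ge Q/2$, so $\Phi(D)\ge Q/2\ge\Phi(h\omega K)/2$. $\blacksquare$

**Theorem 7.** *Suppose $s\ge\lambda(\tau)$, $d\ge3s\tau/\omega$ and $T\ge\max\{\tau,\omega R^2\}$. Then*
$$\tfrac1{16}\,\Phi\big(\tfrac\kappa2\tau^{1-\varepsilon}d\big)\;\le\;V_{\rm delay}\;\le\;3\,\Phi\big(\tau d(1+\ln\tau)\big).$$
*If moreover $Q\le\frac\kappa2\tau^{1-\varepsilon}d$, then $Q/24\le V_{\rm delay}\le\sqrt2\,Q$, and delayed SGD is optimal up to an absolute constant.*

*Proof.* The upper bounds are Lemma 4. For the lower bound, let $h$ be the power of two with $\tau/2<h\omega\le\tau$. Then $h\lambda(h)\le s\tau/\omega\le d/3$, so Theorem 2 applies with $N\ge3$. Use the stream of Lemma 6.

Two phases on the same block are separated by at least $2h\omega>\tau$ samples. Within a phase, each key occurs at most $\omega$ times. The stream therefore satisfies the conflict condition.

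A phase has length at most $\tau$, so none of its labels arrives before it ends. Lemma 6 thus applies to every learner, and $h\omega K\ge\frac\kappa2\tau^{1-\varepsilon}d$. The last claim follows from $\Phi(D)\ge Q\ln2$ for $D\ge Q$. $\blacksquare$

In particular, as $T\to\infty$, conflict-free streams force regret $\Omega(\tau^{1-\varepsilon}d\ln T)$. Arbitrary dense streams allow regret $O(\tau d\ln T)$.

### 2.5 The price of sparse transmission

For $b\ge1$, let $h(b)$ be the largest power of two $h$ with $h\lambda(h)\le b$. Maximality gives $h(b)>b/(2\lambda(2b))$. So there is $\kappa'\in(0,1]$, depending only on $\varepsilon$, with
$$\kappa\,h(b)^{1-\varepsilon}\ge\kappa'b^{1-2\varepsilon}. \tag{3}$$

**Theorem 8.** *Suppose $s\ge\lambda(d)$ and $T\ge\max\{d,R^2\}$. Then*
$$\tfrac1{16}\,\Phi(\kappa'd^{2-2\varepsilon})\;\le\;V_{\rm key}\;\le\;3\,\Phi\big(d^2(1+\ln d)\big).$$
*In particular, SGD is optimal among key-local learners up to an absolute constant whenever $R\sqrt T\le\kappa'd^{2-2\varepsilon}$. The lower bound holds even if the learner is also given every sample that is at least $d$ steps old.*

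*Proof.* Use Lemma 6 with $h=h(d)$ and $\omega=1$. The samples of a phase have disjoint supports. So every register read during a phase was last written before that phase began, and depends only on earlier labels and the seed. Samples at least $d\ge h$ steps old also belong to earlier phases. Lemma 6 therefore applies, and $hK\ge\kappa'd^{2-2\varepsilon}$ by (3). The upper bounds are Lemma 4. $\blacksquare$

Implementations often keep a few global quantities, such as a bias or a gradient norm. We model these by a register of $S$ bits that every step may read and rewrite.

**Theorem 9.** *Let $N_0\ge\max\{1,\,5ST/Q\}$ be an integer. Suppose $s\ge\lambda(d)$ and*
$$d\le T\le\kappa'd\,(d/N_0)^{1-2\varepsilon}.$$
*Then every key-local learner with $S$ shared bits has expected regret at least $Q/12$ on some stream.*

*Proof.* The hypothesis forces $d\ge N_0$. Apply Theorem 2 with $h=h(d/N_0)$. Then $N\ge N_0$, $hN\le d\le T$, and $hK\ge T$ by (3).

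Put $J=\lfloor T/(hN)\rfloor$, and give each feature $i\le JN$ an independent fair label $\xi_i$. Divide these features into $J$ consecutive groups of $N$, so that each group has one feature in each block. Present each group in $h$ sweeps, where sweep $j$ lists $(f_{i,j},\xi_i)$ for the features $i$ of the group. Pad the stream as in Lemma 6.

All samples of a group have disjoint supports. The key registers read in that group are therefore functions of $\mathcal F$, which denotes the seed and the labels of earlier groups.

Let $\mu$ be the shared register at the start of a sweep. Each prediction in the sweep is a function of $\mathcal F$, $\mu$ and the labels earlier in that sweep. By the chain rule, the expected loss of the sweep is at least
$$H(\text{labels of the group}\mid\mathcal F,\mu)\ge(N-S)\ln2.$$

Take $\gamma=Q/T$ and $w=\gamma\sum_i\xi_iu_i$. Then $\|w\|^2=\gamma^2hJN\le R^2$. On each sample of the groups, $w$ has loss $\ell(\gamma)\le\ln2-\gamma/3$, by convexity on $[0,1]$. Since $S/N\le\gamma/5$, the expected regret is at least
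$$hJN\Big(\frac\gamma3-\frac{S\ln2}N\Big)\ge\frac T2\cdot\frac\gamma6=\frac Q{12}.\qquad\blacksquare$$

For $R=\sqrt T$ and $S\ge1$, the regret is thus linear throughout $d\le T\le\kappa'd\,(d/(5S))^{1-2\varepsilon}$. By (2), an unrestricted learner has regret $O(d\ln(2T/d))$ there.

Per-coordinate FTRL-Proximal is designed for comparators in a box $[-W,W]^d$. Run on that box, it is key-local and has regret $O\big(W\sum_a(\sum_tg_{t,a}^2)^{1/2}\big)=O(W\sqrt{dT})$ [18].

**Corollary 10.** *Suppose $s\ge\lambda(d)$ and $d\le T\le\kappa'd^{2-2\varepsilon}$. Against comparators in $[-W,W]^d$, every key-local learner has worst-case expected regret at least*
$$\tfrac1{12}\min\Big\{T,\;W\sqrt{dT/(4\ln4d)}\Big\}.$$
*If also $W^2d\le T$, FTRL-Proximal is therefore optimal among key-local learners up to a factor $O(\sqrt{\ln 4d})$.*

*Proof.* Use the previous stream with $S=0$ and $N_0=1$, and take $\gamma=\min\{1,\,W\sqrt{d/(4T\ln4d)}\}$. Each coordinate of $w$ is a sum of at most $J$ independent terms $\pm\gamma\sqrt{h/n}$, and $Jh/n\le T/(Nn)\le2T/d$. Hoeffding's inequality and a union bound give $\|w\|_\infty\le W$ with probability at least $1/2$. Compare with $w$ on that event and with 0 otherwise. The expected regret is at least $\frac12\cdot\frac T2\cdot\frac\gamma3$. $\blacksquare$

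### 2.6 Noise-free data and the role of sparsity

Call a stream *noise-free* if $y_t=\langle w,x_t\rangle$ for some $w\in\mathbb R^d$ and all $t$. An unrestricted sequential learner makes at most $d$ mistakes on such a stream, because it can err only when $x_t$ is outside the span of the earlier samples.

**Proposition 11.** *On noise-free streams of arbitrary length, the minimax expected number of mistakes of key-local learners lies between $\frac{\kappa'}2d^{2-2\varepsilon}$ and $d^2$ if $s\ge\lambda(d)$. It is $\Theta(d\ln d)$ if $s=2$.*

*Proof.* For the lower bounds, present one phase for each feature, with independent fair labels $\xi_i$. The stream is noise-free for $w=\sum_i\xi_iu_i$, and a key-local learner makes $hK/2$ mistakes in expectation.

For $s\ge\lambda(d)$, take $h=h(d)$. For $s=2$, use the design on $\{0,1\}^m$, with $m=\lfloor\log_2d\rfloor\ge2$, in which $c_v(a)=(-1)^{a_v}$. A cell of $\mathcal P_v$ is a pair of keys that agree only in position $v$. This gives $hK=m2^{m-1}$.

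The upper bound $d^2$ follows by splitting the stream by first nonzero key.

For $s=2$, let register $a$ store a subspace $U_a$, initially zero, together with the values of $\langle w,\cdot\rangle$ on it. A sample $x$ with support $\{a,b\}$ is predicted correctly if $x\in U_a+U_b$. Both registers are then set to $U_a+U_b+\mathbb Rx$. Samples with one key are handled in the same way.

Let $\mathbf e_a$ be the coordinate vectors. Call $a$ *solved* if $\mathbf e_a\in U_a$, and put $C_a=\{c:\mathbf e_a\in U_a+\mathbb R\mathbf e_c\}$. This set contains $a$ and never shrinks. A mistake on a sample with one key solves that key. For a mistake on support $\{a,b\}$, there are two cases.

- If $C_a$ and $C_b$ are disjoint, both new sets contain their union, so the smaller one at least doubles.
- If they share a key $c$, then $U_a+U_b+\mathbb R\mathbf e_c$ contains $\mathbf e_a$, $\mathbf e_b$ and $x$. Since $x\notin U_a+U_b$, this is the new subspace. Both keys are now solved, and they were not both solved before.

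So there are at most $d+d\log_2d$ mistakes. $\blacksquare$

## 3. Numerical example

We ran no experiments, and Lemma 1 is asymptotic. However, the classical Walsh characters already give a large gap at the dataset sizes listed in [1].

Take the keys $\{0,1\}^{25}$, so $d\approx3.4\times10^7$. For each set $A$ of five positions, let $u_A(a)=(-1)^{\sum_{l\in A}a_l}/\sqrt{32}$. Its copies are its restrictions to the $2^{20}$ subcubes whose free positions are $A$. Each copy has 32 nonzero entries.

For $A'\ne A$, flipping a position in $A\setminus A'$ shows that $u_{A'}$ is orthogonal to every copy of $A$. So Theorem 2(a) holds with $K=\binom{25}5=53130$.

On the noise-free stream from the proof of Proposition 11, every key-local learner makes $2^{19}K>830\,d$ mistakes in expectation. An unrestricted learner makes at most $d$.

## 4. Conclusion and future work

We studied logistic regression on worst-case streams of polylogarithmic sparsity. In the ranges of Theorems 7 and 8, the number of conflicts governs the $\sqrt T$ regime, while the delay governs the logarithmic regime. Touching only the keys of a sample acts like a conflict-free delay of nearly $d$. Over a wide range, SGD and FTRL-Proximal are optimal or nearly optimal for this access pattern, and the pattern itself can cost a polynomial factor.

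Three questions are not settled here:

1. Can the factors $\tau^\varepsilon$ and $d^{2\varepsilon}$ be removed?
2. What is the minimax regret when the sparsity is below our polylogarithmic threshold?
3. Is the dependence on shared memory in Theorem 9 tight?
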